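# When Do Correlated Databases Leak No More Than a Single Database?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider databases that share no key and do not hear one another. Each sends one response to a user, who wants a function of their public attributes and of side information. We ask when such a system leaks no more about the private attributes than a single database holding all the data. First, let every record include $m$ samples of finite, non-sensitive auxiliary attributes that are independent of the other data. Then every finite computation task attains its single-database leakage exactly, for some finite $m$, if and only if these attributes are dependent across every cut of the databases given the side information. The dependence may be arbitrarily weak. Every such source supports private simultaneous message protocols for all finite functions, at a constant rate and with exponentially small error. Second, with no auxiliary attributes, we give a correlation condition under which the least leakage per unit of distortion reduction equals its single-database value for every function. It holds on an open set of finite sources. Third, take two scalar Gaussian databases, a scalar private attribute, a linear function, and no side information. Apart from degenerate cases, the leakage per unit of distortion reduction can be made to vanish if and only if the databases are more correlated with each other than either is with the private attribute. Throughout, no database colludes with the user, and communication rates are finite but not optimized.

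## I. Introduction

Records about the same individuals are often kept by separate organizations. A user who queries them for a legitimate statistic may also learn about private attributes that are correlated with the responses. If one encoder holds all the public attributes, it can compute the statistic itself and release only what is needed. The resulting privacy–utility trade-off is well understood [1]–[3]. Separate encoders appear to be at a disadvantage, because each must respond without knowing which part of its data will matter.

Yachongka and Chou [1] formulated the distributed problem with hidden private attributes and decoder side information. They determined the capacity region for one database, and for mutually independent databases (DBs) and side information. For correlated DBs their inner and outer bounds differ, and their Gaussian results concern one DB. A long secret key shared by the encoders would remove the disadvantage [4], but the model provides none. Noisy correlation cannot be turned into such a key without communication between the encoders [5], [6].

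In this paper we show that noisy correlation can nevertheless remove the disadvantage entirely, without the DBs ever agreeing on a key.

### A. Related Work

*1) Function Computation with Privacy Constraints:* Leakage in distributed computation without shared keys is studied in [1], [7]–[9]. The inner bounds of [1], [7], [8] apply one test channel at each encoder and let the decoder recover all of their outputs. Linear codes can do better for modular sums [10]. Our schemes need no algebraic structure in the source or the function. For a single encoder, the slope of the trade-off at zero leakage is studied in [11].

*2) Keys and Correlated Randomness:* Private simultaneous message protocols compute any finite function when the encoders share a secret key [4], [12]. For secure summation with keys shared within groups, feasibility is a connectivity condition [13]. Noisy sources yield secret keys when the terminals can hear one another [14], [15]. Simultaneous messages with noisy shared randomness, but no privacy requirement, are studied in [16].

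*3) Most Related Literature:* Additive randomized encodings [17] reduce a function to one ideal secure sum. Bitansky, Erabelli, Garg, and Ishai [18] proved that statistically secure encodings exist for all functions. Their model assumes a secure adder or shuffler, whereas ours offers only an arbitrary correlated source, part of which the decoder observes.

Our reduction from AND to general functions (Lemma 2) assembles known ideas. The lifting of a gate that protects only one party follows [18], [19]. The encoding by random permutations follows [4], [20]. The amortization is the combiner of [21], with the algebraic-geometric secret sharing of [22]. We give the proof in full because we need one specific form of the result. In Lemma 3, taking products and then repeating resembles polarization [23], and the passage to Gaussian limits goes back to [6].

### B. Main Challenges and Contributions

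*1) Main Challenges:* The first difficulty is side information. The decoder may know the attributes of one DB better than the other DBs do, so that nothing they hold resembles a key. We therefore start from AND rather than from addition. Each DB sends either a bin index of its samples or a random index. The rates are chosen so that the responses look uniform unless all of them are bin indices.

The second difficulty is that the correlated attributes may themselves be sensitive, so that using them causes leakage. Products of samples shrink what each DB reveals on its own faster than they shrink the correlation between DBs. Averaging many such products then controls what the DBs reveal jointly.

*2) Main Contributions:*

- For finite non-sensitive auxiliary attributes, independent of the other data, we characterize when a constant number of samples per record gives exactly the single-DB leakage for every task (Theorem 1). The same condition characterizes the finite sources that support constant-rate private simultaneous messages for all functions (Theorem 2).
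- When every attribute may be sensitive, we give a sufficient correlation condition for the excess leakage to vanish (Theorem 3). For finite sources that satisfy it, we determine the slope of the leakage–distortion function at zero leakage, for every function and with no auxiliary attributes (Theorem 4).
- For two DBs without side information, we show that this condition is sharp for scalar Gaussian and unbiased binary sources (Theorem 5). We also obtain the exact threshold for nondegenerate Gaussian linear computation (Theorem 6).

Section II states the problem. Sections III and IV treat non-sensitive and sensitive attributes, and Section V concludes. The proofs are in the appendices.

## II. Problem Statement

*Notation:* The DBs are indexed by $\mathcal I\triangleq[1:\kappa]$ with $\kappa\ge2$. We write $X_{\mathcal A}\triangleq(X_i)_{i\in\mathcal A}$ and $\mathcal A^c\triangleq\mathcal I\setminus\mathcal A$. A *cut* is a nonempty proper subset of $\mathcal I$. Information is measured in bits, $H_b$ is the binary entropy function, and $\varphi^n$ denotes $\varphi$ applied to each of $n$ coordinates.

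We use the model of [1]. A *task* consists of an i.i.d. source $(S,X_{\mathcal I},Y)$, a function $F=f(X_{\mathcal I},Y)$, and a distortion measure $d$. Here $S$ collects the private attributes, $X_i$ collects the public attributes of DB $i$, and $Y$ is the side information. Tasks have finite alphabets, except in Setup 2.

**Definition 1.** In a scheme of length $n$, DB $i$ computes a response $M_i$ of at most $nR_i$ bits from $X_i^n$ and its own independent randomness. The decoder forms $\hat F^n$ from $(M_{\mathcal I},Y^n)$. A pair $(L,D)$ is achievable if there are finite rates $R_i$ such that, for every $\delta>0$ and all large $n$, some scheme satisfies

$$I(S^n;M_{\mathcal I}|Y^n)\le n(L+\delta),\qquad \frac1n\sum_{t=1}^n\mathbb E[d(F_t,\hat F_t)]\le D+\delta .$$

The infimum of the achievable $L$ is denoted by $L^*(D)$. We also allow the symbolic value $D=\mathrm{ll}$ (lossless), for which the second condition is $\mathbb P[\hat F^n\ne F^n]\le\delta$.

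By [1, Ths. 1 and 2], the least leakage of one encoder that observes all of $X_{\mathcal I}^n$ is

$$L_{\rm c}(D)=\min I(S;U|Y). \tag{1}$$

The minimum is over channels $P_{U|X_{\mathcal I}}$ with $|\mathcal U|\le|\mathcal X_{\mathcal I}|+2$ and maps $g$ such that $\mathbb E[d(F,g(U,Y))]\le D$. For $D=\mathrm{ll}$ the constraint is $F=g(U,Y)$. An infeasible $D$ gives the value $+\infty$. Clearly $L^*(D)\ge L_{\rm c}(D)$.

A DB usually contains attributes that a given query does not involve. We model them as follows.

**Definition 2.** An *auxiliary source* is a tuple $\mathsf K=(K_{\rm s},K_0,K_1,\dots,K_\kappa)$, where $K_0$ is finite and the other components are finite or real-valued. Given a task, attach to each record $m$ i.i.d. samples of $\mathsf K$, independent of the task. The private attributes become $(S,K_{\rm s}^m)$, DB $i$ observes $(X_i,K_i^m)$, and the side information becomes $(Y,K_0^m)$. The function and the distortion measure are unchanged. We write $L_m(D)$ for the value of $L^*(D)$ in this enlarged task.

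The sequence $L_m(D)$ is nonincreasing in $m$. A single encoder could generate all auxiliary samples itself and send $(M_{\mathcal I},K_0^{mn})$, so

$$L_m(D)\ge L_{\rm c}(D). \tag{2}$$

Our converses use the *XOR task across a cut* $\mathcal A$. One DB $i\in\mathcal A$ and one DB $j\in\mathcal A^c$ hold independent uniform bits, while $Y$ and the other public attributes are constant. Further, $S=(X_i,X_j)$ and $F=X_i\oplus X_j$. Here $L_{\rm c}(\mathrm{ll})=1$, and revealing everything leaks $2$ bits.

## III. Non-Sensitive Auxiliary Attributes

In this section $\mathsf K$ is finite and $K_{\rm s}$ is constant.

### A. Minimum Leakage

**Definition 3.** The source $\mathsf K$ is *connected* if $I(K_{\mathcal A};K_{\mathcal A^c}|K_0)>0$ for every cut $\mathcal A$.

**Theorem 1** (Minimum leakage). *Let $\mathsf K$ be finite with $K_{\rm s}$ constant.*

*(a) If $\mathsf K$ is connected, then for any finite alphabets $\mathcal X_1,\dots,\mathcal X_\kappa$ there is a finite $m_0$ such that*

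$$L_m(D)=L_{\rm c}(D)$$

*for all $m\ge m_0$, all tasks with these public alphabets, and all $D$, including $D=\mathrm{ll}$.*

*(b) For the XOR task across any cut $\mathcal A$,*

$$L_m(\mathrm{ll})\ge2-m\,I(K_{\mathcal A};K_{\mathcal A^c}|K_0).$$

*Thus, if $\mathsf K$ is not connected, some task has $L_{\rm c}(\mathrm{ll})=1$ and $L_m(\mathrm{ll})=2$ for every $m$.*

*Proof.* For (a), the DBs use the protocol of Section III-B to deliver the output of the optimal channel in (1) and almost nothing else. See Appendix C. ∎

Part (a) places no restriction on the joint distribution of $(S,X_{\mathcal I},Y)$.

**Example 1.** Let $\kappa=2$, and let $(K_0,K_1,K_2)$ be connected with full support. For the XOR task, the inner bound [1, Th. 5] gives leakage $2$ for every $m$. Indeed, given the test-channel outputs, $K_0^m$, and the time-sharing variable, the possible values of $(X_1,X_2)$ form a product set. XOR is constant on such a set only if it is a single point. By Theorem 1, the true leakage is $1$ for $m\ge m_0$.

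**Example 2.** Let $K_0,\dots,K_\kappa$ be observations of one uniform bit through independent binary symmetric channels with crossover probabilities in $(0,1/2)$. Any two DBs are correlated given $K_0$, so $\mathsf K$ is connected. Theorem 1(a) applies even if the decoder sees the bit almost perfectly and each DB sees almost pure noise.

### B. Private Simultaneous Messages

The achievability rests on a stronger statement about worst-case inputs.

**Definition 4.** Let $\varphi:\mathcal X_{\mathcal I}\to\mathcal U$ be a function on finite sets. In a protocol with $\ell$ samples, DB $i$ computes a finite-valued message $M_i$ from its input $x_i$, from $K_i^\ell$, and from local randomness. Let $P_x$ be the law of the *view* $V=(M_{\mathcal I},K_0^\ell)$ on input $x$. This is an *$\epsilon$-protocol* for $\varphi$ if there are distributions $Q_u$, $u\in\varphi(\mathcal X_{\mathcal I})$, with pairwise disjoint supports such that, pointwise,

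$$P_x\ge(1-\epsilon)\,Q_{\varphi(x)}\qquad\text{for all }x. \tag{3}$$

Thus, outside an event of probability $\epsilon$, the view reveals $\varphi(x)$ and nothing more.

**Lemma 1.** *If $\mathsf K$ is finite and connected, then for every $\epsilon>0$ there is an $\epsilon$-protocol for the AND of $\kappa$ bits, one held by each DB.*

*Proof.* See Appendix A. ∎

Let $\mathrm{AND}_{ij}$ denote the AND of one bit held by DB $i$ and one bit held by DB $j$.

**Lemma 2.** *Let $\mathcal G$ be a connected graph on $\mathcal I$ and let $\varphi$ be a function on finite sets. There are $\epsilon_0>0$ and an integer $C$, depending only on $\mathcal G$ and $\varphi$, with the following property. Given any $\epsilon_0$-protocols for $\mathrm{AND}_{ij}$ on the edges $ij$ of $\mathcal G$, there is an $e^{-n/6}$-protocol for $\varphi^n$ for every $n$. It runs at most $Cn$ copies of the given protocols on disjoint blocks of samples and sends at most $Cn$ further bits. These bits, and the inputs to the copies, do not depend on the samples.*

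*Proof.* See Appendix B. ∎

**Theorem 2** (Constant-rate protocols). *A finite source $(K_0,\dots,K_\kappa)$ is connected if and only if the following holds. For every function $\varphi$ on finite sets there is an $m$ such that, for every $n$, the function $\varphi^n$ has an $e^{-n/6}$-protocol with $mn$ samples and $O(n)$ bits of communication.*

*Proof.* If the source is connected, Lemma 1 gives protocols for $\mathrm{AND}_{ij}$ when the other DBs use the input $1$. Lemma 2 then applies. Conversely, the achievability argument of Appendix C shows that such protocols give $L_m(\mathrm{ll})=1$ for every XOR task and large $m$. By Theorem 1(b), the source is connected. ∎

**Example 3.** Let $\kappa=2$, let $K_0$ be constant, and let $K_1,K_2$ be unbiased signs with correlation $\rho>0$. On input $1$ a DB sends $\ell$ of its samples, and on input $0$ it sends $\ell$ fresh signs. The view is uniform unless both inputs are $1$. By Chebyshev's inequality, comparing the empirical correlation with $\rho/2$ shows that this is an $\epsilon_0$-protocol once $\ell\ge4/(\epsilon_0\rho^2)$. Hence $m_0=O(\rho^{-2})$ for fixed alphabets. Since $I(K_1;K_2)\le\rho^2$, Theorem 1(b) shows that this order is optimal.

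## IV. Sensitive Attributes

### A. General Sources

We now allow $K_{\rm s}$ to be correlated with the other components, so that using the auxiliary samples may itself cause leakage. Let $Z\triangleq(K_{\rm s},K_0)$.

**Definition 5.** DBs $i$ and $j$ are *linked* if there are functions $\phi(K_i)$ and $\phi'(K_j)$, each of zero mean and unit variance, such that

$$\big(\mathbb E[\phi\,\phi']\big)^2>\max\big\{\mathrm{Var}\,\mathbb E[\phi|Z],\ \mathrm{Var}\,\mathbb E[\phi'|Z]\big\}. \tag{4}$$

The source $\mathsf K$ is *linked* if the linked pairs form a connected graph on $\mathcal I$.

Condition (4) says that each of the two statistics is predicted better, in mean square, by a multiple of the other than by any function of $Z$.

**Lemma 3.** *If DBs $i$ and $j$ are linked, then for all $\epsilon,\delta>0$ there is an $\epsilon$-protocol for $\mathrm{AND}_{ij}$ whose view consists of the messages only. It uses its $\ell$ samples only through a collection $\mathbf B$ of locally generated signs. These signs do not depend on the inputs and satisfy $I(\mathbf B;Z^\ell)\le\delta$.*

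*Proof.* See Appendix D. ∎

**Theorem 3** (Vanishing excess leakage). *Let $\mathsf K$ be linked. For any finite public alphabets and any $\delta>0$, there is an $m$ such that*

$$L_{\rm c}(D)\le L_m(D)\le L_{\rm c}(D)+\delta$$

*for all tasks with these alphabets and all $D$, including $D=\mathrm{ll}$.*

*Proof.* See Appendix E. ∎

Since sensitive samples can now be used, a task can serve as its own auxiliary source. Let $D_0\triangleq\min_g\mathbb E[d(F,g(Y))]$ be the distortion without any download, and define

$$\lambda^*\triangleq\inf_{D<D_0}\frac{L^*(D)}{D_0-D}.$$

This is the least leakage per unit of distortion reduction. Time sharing makes $L^*$ convex, and $L^*(D_0)=0$. Hence $\lambda^*$ is also the magnitude of the left slope of $L^*$ at $D_0$.

**Theorem 4** (Leakage per unit of distortion reduction). *Consider a finite task with no auxiliary attributes. Suppose that its source is linked when regarded as $(K_{\rm s},K_0,K_{\mathcal I})=(S,Y,X_{\mathcal I})$. Then, for every $f$ and $d$,*

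$$\lambda^*=\inf_{P_{U|X_{\mathcal I}},\,g}\ \frac{I(S;U|Y)}{D_0-\mathbb E[d(F,g(U,Y))]}, \tag{5}$$

*where $|\mathcal U|\le|\mathcal X_{\mathcal I}|+2$ and the infimum is over pairs with a positive denominator. This is the single-DB value.*

*Proof.* See Appendix E. ∎

Inequality (4) is strict, and both sides are continuous in the distribution after $\phi$ and $\phi'$ are recentered and rescaled. Theorem 4 therefore covers an open set of finite sources. This set contains a neighborhood of every source in which the $X_i$ are pairwise dependent and jointly independent of $(S,Y)$.

### B. Gaussian and Binary Sources

**Setup 1.** Let $\kappa=2$ and let $K_0$ be constant. The variables $K_{\rm s},K_1,K_2$ have zero mean and unit variance, and they are either jointly Gaussian or $\{-1,1\}$-valued. Let $\rho\triangleq\mathbb E[K_1K_2]$ and $\rho_i\triangleq\mathbb E[K_iK_{\rm s}]$.

**Theorem 5** (Threshold). *In Setup 1, if*

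$$|\rho|>\max\{|\rho_1|,|\rho_2|\}, \tag{6}$$

*then $L_m(D)\to L_{\rm c}(D)$ as $m\to\infty$, for every finite task and every $D$. Otherwise, the XOR task has $L_m(\mathrm{ll})=2$ for every $m$.*

*Proof.* See Appendix F. ∎

The same threshold governs linear computation without auxiliary attributes.

**Setup 2.** Let $\kappa=2$ with no side information. Let $(S,X_1,X_2)$ be jointly Gaussian with zero means, unit variances, and nonsingular covariance. Let $\rho\triangleq\mathbb E[X_1X_2]$, and assume $\rho_i\triangleq\mathbb E[X_iS]\ne0$ for $i=1,2$. The distortion is quadratic, and $F=a_1X_1+a_2X_2$ is not a multiple of $\mathbb E[S|X_1,X_2]$.

**Theorem 6** (Gaussian linear computation). *In Setup 2, a single encoder can attain a distortion below $D_0$ with zero leakage. For two separate encoders, $\lambda^*=0$ if and only if (6) holds.*

*Proof.* See Appendix G. ∎

**Example 4.** Consider a two-DB analogue of [1, Setup 2] without side information. Let $X_i=S+N_i$ with $S\sim\mathcal N(0,1)$, and let $F=X_1-X_2$. The noises are jointly Gaussian and independent of $S$, with variance $\sigma^2>0$ and correlation $\gamma\in[0,1)$. After normalization, Theorem 6 shows that $\lambda^*=0$ if and only if

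$$\gamma>\frac1{1+\sqrt{1+\sigma^2}}.$$

In particular, $\lambda^*>0$ for independent noises, even though $F$ is independent of $S$.

## V. Concluding Remarks

We showed that correlation among DBs can take the place of a central encoder. With enough non-sensitive auxiliary samples, this happens for all tasks exactly when the samples are conditionally dependent across every cut. With sensitive attributes we gave a sufficient condition, and proved it sharp for scalar Gaussian and unbiased binary sources with two DBs and no side information. We have not determined the full rate–leakage–distortion region. The exact condition for general sensitive sources, the least $m_0$ in Theorem 1, and the effect of collusion are left open.

## Appendix A: Proof of Lemma 1

*Choice of rates.* For an ordering $\pi$ of $\mathcal I$, let $r_i^\pi$ be the entropy of $K_i$ given $K_0$ and the components that precede $i$. By the chain rule,

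$$\sum_{i\in\mathcal I}r_i^\pi=H(K_{\mathcal I}|K_0),\qquad\sum_{i\in\mathcal A}r_i^\pi\le H(K_{\mathcal A}|K_0).$$

If a cut $\mathcal A$ comes last in $\pi$, the second sum equals $H(K_{\mathcal A}|K_0,K_{\mathcal A^c})$. The inequality is then strict, because $\mathsf K$ is connected.

Let $r_i$ be the average of $r_i^\pi$ over all orderings. For a sufficiently small $\delta>0$, the rates $R_i\triangleq r_i+\delta$ satisfy

$$\sum_{i\in\mathcal A}R_i<H(K_{\mathcal A}|K_0)\ \text{ for every cut }\mathcal A,\qquad\sum_{i\in\mathcal I}R_i=H(K_{\mathcal I}|K_0)+\kappa\delta. \tag{7}$$

*Protocol.* Let $b_i$ map $\mathcal K_i^\ell$ to a set of $\lceil2^{\ell R_i}\rceil$ bin indices. DB $i$ sends $b_i(K_i^\ell)$ if $x_i=1$, and an independent uniform index if $x_i=0$. Let $Q$ be the law under which the indices are uniform, mutually independent, and independent of $K_0^\ell$.

*Inputs other than $\mathbf 1$.* We use the following result [24, Th. 1]. Choose the maps $b_i$, $i\in\mathcal A$, independently and uniformly at random. If $\sum_{i\in\mathcal B}R_i<H(K_{\mathcal B}|K_0)$ for all nonempty $\mathcal B\subseteq\mathcal A$, then the law of $\big((b_i(K_i^\ell))_{i\in\mathcal A},K_0^\ell\big)$ approaches the corresponding marginal of $Q$ in expected total variation.

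By (7), this applies to every cut. Summing over the cuts, we can fix maps for which the total variation distance $\mathbb V(P_x,Q)$ tends to $0$ for all $x\ne\mathbf 1$.

*The input $\mathbf 1$.* Let $\mathcal T$ be the set of views $\big((b_i(k_i^\ell))_{i\in\mathcal I},k_0^\ell\big)$ arising from sequences with

$$P(k_{\mathcal I}^\ell|k_0^\ell)\ge2^{-\ell(H(K_{\mathcal I}|K_0)+\delta)}.$$

The law of large numbers gives $P_{\mathbf 1}(\mathcal T)\to1$. For each $k_0^\ell$ there are at most $2^{\ell(H(K_{\mathcal I}|K_0)+\delta)}$ such sequences. By (7), $Q(\mathcal T)\le2^{-\ell(\kappa-1)\delta}\to0$.

*Conclusion.* The measures $\mathbb 1_{\mathcal T}P_{\mathbf 1}$ and $\mathbb 1_{\mathcal T^c}\min_{x\ne\mathbf 1}P_x$ have disjoint supports. The second has mass at least $1-Q(\mathcal T)-\sum_{x\ne\mathbf 1}\mathbb V(P_x,Q)$. For large $\ell$, both masses exceed $1-\epsilon$. Normalizing the two measures gives $Q_1$ and $Q_0$ satisfying (3). ∎

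## Appendix B: Proof of Lemma 2

### A. Gate Schemes and Substitution

In a *gate scheme*, each DB uses its input and local randomness to compute a clear message and its inputs to a fixed finite list of functions, called gates. The view consists of the clear messages and the gate outputs. The scheme has error $\epsilon$ if this view satisfies (3).

Suppose that a scheme with $J$ gates has error $\epsilon$. Replace each gate by an independent $\epsilon'$-protocol, or by a gate scheme of error $\epsilon'$. We claim that the result has error at most $\epsilon+J\epsilon'$.

Given the outer local randomness, the inner views are independent. The law of the $j$th one dominates $(1-\epsilon')Q^{(j)}_{u_j}$, where $u_j$ is the output of gate $j$. Consider the channel that replaces each $u_j$ in the outer view by a sample of $Q^{(j)}_{u_j}$. The law of the new view dominates $(1-\epsilon')^J$ times the image of the old law under this channel. The channel sends distinct outer views to disjoint supports, which proves the claim.

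Call a function *realizable* if it has gate schemes of arbitrarily small error whose gates are $\mathrm{AND}_{ij}$ for edges $ij$ of $\mathcal G$. By the claim, realizable functions may themselves be used as gates.

### B. Every Function Is Realizable

*Step 1: AND between any two DBs.* On each edge, let the two endpoints feed independent uniform bits into an AND gate. Let $K_i'$ collect the bits of DB $i$, and let $K_0'$ collect the outputs. Every cut is crossed by an edge, and the two bits on that edge are dependent given the output $0$. Hence this source is connected.

The protocol of Lemma 1 for this source is a gate scheme for the AND of all DBs. Fixing the other inputs to $1$ shows that $\mathrm{AND}_{1j}$ is realizable for every $j\ne1$.

*Step 2: Selection.* Let DB $1$ hold bits $(z_0,z_1)$ and let DB $j$ hold a bit $c$. We realize the function $z_c$.

First consider the following leaky scheme. DB $j$ sends a uniform bit $w$ in the clear. For each $(b,z)\in\{0,1\}^2$ there is an AND gate, with input $\mathbb 1\{z_b=z\}$ from DB $1$ and input $\mathbb 1\{c=b,\ w\ne z\}$ from DB $j$. If $w=z_c$, all four gates output $0$. Otherwise, only gate $(c,z_c)$ outputs $1$. The view is therefore a one-to-one function of $(z_c,\tilde c)$, where $\tilde c$ is $c$ erased with probability $1/2$, independently of the inputs.

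Now DB $j$ draws $c_1,\dots,c_k$ uniformly subject to $\bigoplus_sc_s=c$. DB $1$ draws $r_1,\dots,r_k$ uniformly subject to $\bigoplus_sr_s=z_0$. They run the leaky scheme $k$ times, on the inputs $(r_s,\ r_s\oplus z_0\oplus z_1)$ and $c_s$.

Given $(c_s)$, the selected bits $r_s\oplus c_s(z_0\oplus z_1)$ are uniform subject to having parity $z_c$. With probability $1-2^{-k}$ some $c_s$ is erased, and the remaining ones are then i.i.d. uniform. On this event the law of the view depends only on $z_c$, and the view determines $z_c$. The error is thus at most $2^{-k}$.

*Step 3: An arbitrary function $\Phi$.* Write the inputs in binary, as $x\in\Omega\triangleq\{0,1\}^k$, and extend $\Phi$ arbitrarily to $\Omega$. Let $\tau_s:\Omega\to\Omega$ flip bit $s$. DB $1$ draws independent uniform permutations $\pi_0,\dots,\pi_k$ of $\Omega$. Put $\sigma_s\triangleq\pi_s\tau_s^{x_s}\pi_{s-1}^{-1}$, and consider

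$$\big(\pi_0(\mathbf 0),\ \sigma_1,\dots,\sigma_k,\ \Phi\circ\pi_k^{-1}\big). \tag{8}$$

DB $1$ sends the parts of (8) that it knows. Every other bit of (8) is one of two bits known to DB $1$, selected by some $x_s$. A selection gate delivers it.

Since $\sigma_k\cdots\sigma_1\pi_0(\mathbf 0)=\pi_k(x)$, the view (8) is equivalent to $(\sigma_1,\dots,\sigma_k,\pi_k(x),\Phi\circ\pi_k^{-1})$. This determines $\Phi(x)$. Moreover, $\sigma_1,\dots,\sigma_k,\pi_k$ are independent and uniform. If $\Phi(x)=\Phi(x')$, composing $\pi_k$ with the transposition of $x$ and $x'$ shows that the two views have the same law. This scheme has error $0$, so $\Phi$ is realizable.

### C. Amortization

We use the tower of [25]: for every prime power $l$ and every $j\ge1$, there is a function field over $\mathbb F_{l^2}$ with genus at most $l^j$ and at least $(l-1)l^j$ rational places.

Fix a prime power $l\ge4\kappa+6$ with $l^2\ge|\mathcal U|$, and regard $\mathcal U$ as a subset of $\mathbb F\triangleq\mathbb F_{l^2}$. By padding with a fixed input, which multiplies $n$ by at most $l$, we may assume $n=l^j$. Let $N\triangleq(4\kappa+3)n$, and choose distinct rational places $P_\infty,\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_N$.

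Let $\mathcal L_1\triangleq\mathcal L(4nP_\infty)$ and $\mathcal L_\kappa\triangleq\mathcal L(4\kappa nP_\infty)$ be the Riemann–Roch spaces. They have three properties.

1. Evaluation of either space at any set of at most $2n$ of the places $\alpha_t,\beta_s$ is surjective. This follows from the Riemann–Roch theorem, since $4n-2n$ is at least twice the genus.
2. A product of $\kappa$ elements of $\mathcal L_1$ lies in $\mathcal L_\kappa$.
3. Distinct elements of $\mathcal L_\kappa$ differ on at least $N-4\kappa n=3n$ of the places $\beta_s$.

*Encoding.* For each $a\in\mathcal X_i$, DB $i$ independently draws $p_{i,a}\in\mathcal L_1$, uniformly subject to $p_{i,a}(\alpha_t)=\mathbb 1\{x_{i,t}=a\}$ for all $t$. DB $1$ also draws $p_0\in\mathcal L_\kappa$, uniformly subject to $p_0(\alpha_t)=0$ for all $t$. Define

$$p\triangleq p_0+\sum_{a\in\mathcal X_{\mathcal I}}\varphi(a)\prod_{i\in\mathcal I}p_{i,a_i}\in\mathcal L_\kappa .$$

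Then $p(\alpha_t)=u_t\triangleq\varphi(x_{\mathcal I,t})$. Let $\xi_s$ list the values of $p_0$ and of all $p_{i,a}$ at $\beta_s$. We have $p(\beta_s)=\Phi(\xi_s)$ for a function $\Phi$ that does not depend on $n$.

Let $\eta\triangleq1/(8\kappa+6)$. Take a gate scheme for $\Phi$ of error $\eta/2$ with $J\ge1$ edge gates, and put $\epsilon_0\triangleq\eta/(2J)$. Substituting the given protocols yields an $\eta$-protocol for $\Phi$. The DBs run it independently on $\xi_1,\dots,\xi_N$. This uses $O(n)$ copies of the given protocols and $O(n)$ clear bits, as required.

*Analysis.* By (3), the view of run $s$ has the law $(1-\eta)Q_{p(\beta_s)}+\eta Q'_{\xi_s}$ for some distribution $Q'_{\xi_s}$. We may therefore generate the views as follows. Put each $s$ in a set $\mathcal B$ independently with probability $\eta$. Sample from $Q'_{\xi_s}$ if $s\in\mathcal B$, and from $Q_{p(\beta_s)}$ otherwise. Since $\mathbb E|\mathcal B|=n/2$, the Chernoff bound gives $\mathbb P[|\mathcal B|>n]\le e^{-n/6}$.

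Fix $\mathcal B$ with $|\mathcal B|\le n$. The view is generated from $p$ and $(\xi_s)_{s\in\mathcal B}$. By property 1, the values $p_{i,a}(\beta_s)$, $s\in\mathcal B$, are i.i.d. uniform. Given all $p_{i,a}$, the function $p$ is uniform among the elements of $\mathcal L_\kappa$ with $p(\alpha_t)=u_t$ for all $t$. Finally, $p_0(\beta_s)$ is determined by $p$ and the values $p_{i,a}(\beta_s)$. Hence the law of the view given $|\mathcal B|\le n$ depends only on $u^n$. Call it $Q_{u^n}$.

The view of a run $s\notin\mathcal B$ determines $p(\beta_s)$. On the support of $Q_{u^n}$, the decoder thus obtains $(p(\beta_s))_s$ with at most $n$ errors. By property 3, this determines $p$ and hence $u^n$. The supports of the $Q_{u^n}$ are therefore disjoint, and (3) holds with $\epsilon=e^{-n/6}$. ∎

## Appendix C: Proof of Theorem 1

*Achievability.* Fix $\mathcal U$ of size $|\mathcal X_{\mathcal I}|+2$, and let $\mathcal W$ be the set of all maps from $\mathcal X_{\mathcal I}$ to $\mathcal U$. Define

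$$\varphi\big((x_1,w),x_2,\dots,x_\kappa\big)\triangleq w(x_{\mathcal I}). \tag{9}$$

This function depends only on the public alphabets. By Lemmas 1 and 2, $\varphi^n$ has an $\epsilon_n$-protocol with $\epsilon_n=e^{-n/6}$, $m_0n$ samples, and $O(n)$ bits.

Let $P_{U|X_{\mathcal I}}$ and $g$ attain (1). DB $1$ draws i.i.d. maps $W_t$ with $W_t(x)\sim P_{U|X_{\mathcal I}=x}$ for every $x$. Then $U_t\triangleq W_t(X_{\mathcal I,t})$ is the output of this channel on record $t$. The DBs run the protocol for $\varphi^n$.

The view $V$ depends on the task only through the protocol inputs. By (3), we can adjoin a Bernoulli$(\epsilon_n)$ variable $\Theta$, independent of the task and of $W^n$, such that $V$ is drawn from $Q_{U^n}$ when $\Theta=0$. In that case the decoder recovers $U^n$ and outputs $g(U_t,Y_t)$. The distortion or lossless constraint is therefore met. Moreover,

$$\begin{aligned}I(S^n;V|Y^n)&\overset{(a)}\le I(S^n;U^n|Y^n)+I(S^n;V|U^n,Y^n,\Theta)\\&\overset{(b)}\le nI(S;U|Y)+n\epsilon_n\log|\mathcal X_{\mathcal I}\times\mathcal W|.\end{aligned} \tag{10}$$

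Here (a) uses the independence of $\Theta$. For (b), the second term vanishes given $\Theta=0$, and is at most the entropy of the inputs given $\Theta=1$. Note that (10) does not require $S$ to be finite.

Since $K_0^{m_0n}$ is independent of the task, the left side of (10) equals $I(S^n;M_{\mathcal I}|Y^n,K_0^{m_0n})$. Together with (2), this proves (a). The total excess leakage is exponentially small in $n$.

*Converse.* We allow a general $K_{\rm s}$, for use in Appendix F. Boldface denotes all $mn$ auxiliary samples. Consider a scheme for the XOR task with error probability at most $\delta$, and put $\tilde M\triangleq(X_i^n,M_{\mathcal A})$. Then

$$\begin{aligned}H(S^n|M_{\mathcal I},\mathbf K_0)&\overset{(a)}\le I(X_i^n;X_j^n|M_{\mathcal I},\mathbf K_0)+2(1+\delta n)\\&\le I(\tilde M;X_j^n,M_{\mathcal A^c}|\mathbf K_0)+2(1+\delta n)\\&\overset{(b)}\le I(\tilde M;\mathbf K_{\mathcal A^c}|\mathbf K_0)+2(1+\delta n).\end{aligned}$$

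Step (a) follows from Fano's inequality, since $F^n$ and either input determine the other input. Step (b) holds because $(X_j^n,M_{\mathcal A^c})$ is generated from $\mathbf K_{\mathcal A^c}$ and independent randomness.

Also, $I(\mathbf K_{\rm s};M_{\mathcal I}|S^n,\mathbf K_0)=I(\mathbf K_{\rm s};M_{\mathcal I},S^n|\mathbf K_0)\ge I(\tilde M;\mathbf K_{\rm s}|\mathbf K_0)$. By the chain rule,

$$I(S^n,\mathbf K_{\rm s};M_{\mathcal I}|\mathbf K_0)\ge2n-I(\tilde M;\mathbf K_{\mathcal A^c}|\mathbf K_0)+I(\tilde M;\mathbf K_{\rm s}|\mathbf K_0)-2(1+\delta n). \tag{11}$$

By data processing, $I(\tilde M;\mathbf K_{\mathcal A^c}|\mathbf K_0)\le mn\,I(K_{\mathcal A};K_{\mathcal A^c}|K_0)$. Letting $n\to\infty$ and $\delta\downarrow0$ proves (b). ∎

## Appendix D: Proof of Lemma 3

After a change of sign, $\rho\triangleq\mathbb E[\phi\phi']\in(0,1]$. Choose $a<\rho^2$ strictly larger than the right side of (4).

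*Step 1: Products and averages.* Arrange $Nk$ samples in $N$ rows of length $k$. Let $\Gamma_s$ and $\Gamma'_s$ be the products of $\phi$ and of $\phi'$ along row $s$. Let $\mathbf Z_s$ collect the values of $Z$ in that row, and put $\mathbf Z\triangleq(\mathbf Z_s)_s$. Both products have zero mean and unit variance, and

$$\mathbb E[\Gamma_s\Gamma'_s]=\rho^k,\qquad\mathrm{Var}\,\mathbb E[\Gamma_s|\mathbf Z_s]<a^k,\qquad\mathrm{Var}\,\mathbb E[\Gamma'_s|\mathbf Z_s]<a^k .$$

Put $A\triangleq N^{-1/2}\sum_s\Gamma_s$ and $A'\triangleq N^{-1/2}\sum_s\Gamma'_s$. Using local randomness, DB $i$ draws a sign $B$ with conditional mean $\sin A$. Likewise, DB $j$ draws a sign $B'$ with conditional mean $\sin A'$.

*Step 2: Dependence of the signs.* Fix $k$ and let $N\to\infty$. By the central limit theorem, $(A,A')$ converges in law to a standard Gaussian pair with correlation $\rho^k$. Hence $\mathbb E[B]$ and $\mathbb E[B']$ tend to $0$. The identity

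$$\sin A\sin A'=\tfrac12\big(\cos(A-A')-\cos(A+A')\big) \tag{12}$$

gives $\mathbb E[BB']\to e^{-1}\sinh(\rho^k)$, which lies in $(\rho^k/3,\,1/2)$. So for large $N$ we have $\mathrm{Cov}(B,B')\ge\rho^k/3$, and each value of $(B,B')$ has probability at least $1/8$.

*Step 3: Leakage of the signs.* Let $(u,v)\in\{0,\pm1\}^2$ be nonzero. Put $T\triangleq u\Gamma_1+v\Gamma_1'$ and $\zeta\triangleq\mathbb E[e^{\mathrm iT/\sqrt N}|\mathbf Z_1]$. Then $\mathbb E[e^{\mathrm i(uA+vA')}|\mathbf Z]$ is a product of $N$ independent copies of $\zeta$. Since $|\zeta|\le1$, its variance is

$$\big(\mathbb E|\zeta|^2\big)^N-|\mathbb E\zeta|^{2N}\le N\big(\mathbb E|\zeta|^2-|\mathbb E\zeta|^2\big)\le N\,\mathbb E|\zeta-1|^2 .$$

The variable $\sqrt N(e^{\mathrm iT/\sqrt N}-1)$ is bounded in modulus by $|T|$, and it converges to $\mathrm iT$ in $L^2$. The right side therefore tends to $\mathrm{Var}\,\mathbb E[T|\mathbf Z_1]<(|u|+|v|)^2a^k$.

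Take real and imaginary parts and use (12). For large $N$, the standard deviations of $\mathbb E[B|\mathbf Z]$, $\mathbb E[B'|\mathbf Z]$, and $\mathbb E[BB'|\mathbf Z]$ are at most $a^{k/2}$, $a^{k/2}$, and $2a^{k/2}$. Since

$$P(b,b'|\mathbf Z)=\tfrac14\big(1+b\,\mathbb E[B|\mathbf Z]+b'\,\mathbb E[B'|\mathbf Z]+bb'\,\mathbb E[BB'|\mathbf Z]\big),$$

each $P(b,b'|\mathbf Z)$ has variance at most $a^k$. Bounding relative entropy by the $\chi^2$-divergence gives

$$I(B,B';\mathbf Z)\le(\log e)\sum_{b,b'}\frac{\mathrm{Var}\,P(b,b'|\mathbf Z)}{P(b,b')}\le32a^k\log e\le50a^k. \tag{13}$$

*Step 4: The protocol.* Fix such an $N$. Let $\mathbf B$ consist of $J\triangleq\lceil36/(\epsilon\rho^{2k})\rceil$ independent copies of $(B,B')$, generated from disjoint samples. On input $1$, a DB sends its $J$ signs. On input $0$, it sends $J$ fresh signs with the same marginal law. The view then has one and the same product law $P_0$ for all inputs other than $(1,1)$.

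Let $\mathcal T$ be the event that the average product of the $J$ received pairs exceeds $\mathbb E[B]\,\mathbb E[B']+\rho^k/6$. By Chebyshev's inequality, $P_0(\mathcal T)$ and $P_{(1,1)}(\mathcal T^c)$ are both at most $36/(J\rho^{2k})\le\epsilon$. Thus (3) holds with $Q_0=P_0(\cdot|\mathcal T^c)$ and $Q_1=P_{(1,1)}(\cdot|\mathcal T)$.

By (13), $I(\mathbf B;Z^\ell)\le50Ja^k$. This tends to $0$ as $k\to\infty$, because $a<\rho^2$. ∎

## Appendix E: Proofs of Theorems 3 and 4

*Theorem 3.* Apply Lemma 2 to the graph of linked pairs and the function (9), and let $\epsilon_0$ and $C$ be its constants. On each edge, use the protocol of Lemma 3 with parameters $\epsilon_0$ and $\delta/C$. The scheme of Appendix C then uses at most $mn$ samples for some fixed $m$, and its view is $V=M_{\mathcal I}$.

Let $\mathbf B_{\rm all}$ collect the signs generated in all runs. The leakage satisfies

$$\begin{aligned}I(S^n,K_{\rm s}^{mn};M_{\mathcal I}|Y^n,K_0^{mn})&\le I(S^n;M_{\mathcal I}|Y^n)+I(Z^{mn};M_{\mathcal I}|S^n,Y^n)\\&\overset{(a)}\le I(S^n;M_{\mathcal I}|Y^n)+I(Z^{mn};\mathbf B_{\rm all})\\&\overset{(b)}\le nI(S;U|Y)+o(1)+n\delta.\end{aligned} \tag{14}$$

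Step (a) holds because $(M_{\mathcal I},S^n,Y^n)$ is a function of $\mathbf B_{\rm all}$ and of variables independent of $(\mathbf B_{\rm all},Z^{mn})$. Step (b) follows from (10) and the independence of the at most $Cn$ blocks of samples. With (2), this proves the theorem. ∎

*Theorem 4.* By (1), the right side of (5) equals $\inf_{D<D_0}L_{\rm c}(D)/(D_0-D)$. This is at most $\lambda^*$, since $L^*\ge L_{\rm c}$.

For the other direction, take $(m+1)n$ records and treat $mn$ of them as auxiliary samples. On these records the decoder uses its best estimate from $Y$ alone. Any leftover records are treated in the same way and are otherwise unused. The leakage about all private attributes is then the leakage of the enlarged task, so

$$L^*\Big(D_0-\frac{D_0-D}{m+1}\Big)\le\frac{L_m(D)}{m+1},\qquad\text{and hence}\qquad\lambda^*\le\frac{L_m(D)}{D_0-D}. \tag{15}$$

Let $m\to\infty$, apply Theorem 3, and take the infimum over $D<D_0$. ∎

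## Appendix F: Proof of Theorem 5

*Achievability.* In both cases $\mathbb E[K_i|K_{\rm s}]=\rho_iK_{\rm s}$. Thus (6) is condition (4) with $\phi=K_1$ and $\phi'=K_2$, and Theorem 3 applies.

*Converse.* By symmetry, assume $|\rho|\le|\rho_1|$. Write $\rho=\theta\rho_1$ with $|\theta|\le1$. In the Gaussian case, let $\tilde K_2\triangleq\theta K_{\rm s}+\sqrt{1-\theta^2}\,N$ for an independent standard Gaussian $N$. In the binary case, let $\tilde K_2\triangleq K_{\rm s}N$ for an independent sign $N$ of mean $\theta$.

In either case, $(K_1,\tilde K_2)$ has the law of $(K_1,K_2)$. For any $\tilde M$ generated from $\mathbf K_1$ and independent randomness, it follows that

$$I(\tilde M;\mathbf K_2)=I(\tilde M;\tilde{\mathbf K}_2)\le I(\tilde M;\mathbf K_{\rm s}). \tag{16}$$

Substituting (16) into (11) with $\mathcal A=\{1\}$ gives $L_m(\mathrm{ll})\ge2$. Sending both bits attains this value. ∎

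## Appendix G: Proof of Theorem 6

Let $\hat S\triangleq\mathbb E[S|X_1,X_2]$ and $T\triangleq\rho_2X_1-\rho_1X_2$. Then $T$ is independent of $S$, and $\hat S$ and $T$ form an orthogonal basis of the span of $X_1$ and $X_2$. Since $F$ is not a multiple of $\hat S$, it is correlated with $T$.

Let $U^\circ\triangleq\mathrm{sign}(T)$ and $c\triangleq\mathbb E[FU^\circ]\ne0$. A single encoder can send $U^\circ$ with zero leakage. The estimate $cU^\circ$ has distortion $D_0-c^2$.

*Achievability.* Assume (6), so that the source is linked. Replace $X_1$ and $X_2$ in the definition of $U^\circ$ by finite quantizations, and call the resulting sign $U$. As the quantizers are refined, $p\triangleq\mathbb P[U\ne U^\circ]$ tends to $0$. Hence the distortion of $cU$ is eventually at most $D_0-c^2/2$. Also,

$$I(S;U)\le I(S;U^\circ)+H(U|U^\circ)\le H_b(p).$$

Run the scheme of Appendix E with the quantized attributes as inputs and further records as auxiliary samples. The bounds (10) and (14) remain valid. The estimates lie in $\{\pm c\}$ and $\Theta$ is independent of the task, so the event $\Theta=1$ adds only $o(1)$ to the distortion. The argument for (15) gives

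$$\lambda^*\le\frac{2\,(H_b(p)+\delta)}{c^2}.$$

Since $p$ and $\delta$ can be made arbitrarily small, $\lambda^*=0$.

*Converse.* By symmetry, assume $|\rho|\le|\rho_1|$. In this part information is measured in nats, and $\|A\|^2\triangleq\sum_t\mathbb E[A_t^2]$. Fix a scheme, and put $M\triangleq(M_1,M_2)$ and $\Lambda\triangleq I(S^n;M)$. For any i.i.d. standard Gaussian sequence $G^n$, the maximum entropy bound gives

$$I(G^n;M)\ge-\frac n2\ln\Big(1-\frac1n\big\|\mathbb E[G^n|M]\big\|^2\Big)\ge\frac12\big\|\mathbb E[G^n|M]\big\|^2. \tag{17}$$

Let $\tilde S\triangleq\rho_2X_2+\sqrt{1-\rho_2^2}\,N$ for an independent standard Gaussian $N$. Then $(X_2,\tilde S)$ has the law of $(X_2,S)$, and

$$\begin{aligned}I(\tilde S^n;M)&=I(\tilde S^n;M_2)+I(\tilde S^n;M_1|M_2)\\&\overset{(a)}\le I(S^n;M_2)+I(X_2^n;M_1)\\&\overset{(b)}\le I(S^n;M_2)+I(S^n;M_1)\le2\Lambda.\end{aligned} \tag{18}$$

Step (a) uses the Markov chain $(\tilde S^n,M_2)-X_2^n-M_1$, and step (b) is (16).

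The coefficient of $X_1$ in $\hat S$ is $(\rho_1-\rho\rho_2)/(1-\rho^2)$. It is nonzero, because $|\rho\rho_2|<|\rho_1|$. Therefore $F=\alpha\hat S+\beta\rho_2X_2$ for some constants $\alpha$ and $\beta$, and

$$\mathbb E[F^n|M]=\alpha\,\mathbb E[S^n|M]+\beta\,\mathbb E[\tilde S^n|M].$$

By (17) and (18), $\|\mathbb E[F^n|M]\|\le(\sqrt2|\alpha|+2|\beta|)\sqrt\Lambda$. Every decoder has total distortion at least $nD_0-\|\mathbb E[F^n|M]\|^2$. Converting back to bits,

$$\lambda^*\ge\frac{\log e}{(\sqrt2|\alpha|+2|\beta|)^2}>0.\qquad∎$$

## References

[1] V. Yachongka and R. A. Chou, "Privacy-constrained function computation in distributed databases," arXiv:2610.41034, 2026.

[2] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, pp. 918–923, 1983.

[3] L. Sankar, S. R. Rajagopalan, and H. V. Poor, "Utility-privacy tradeoffs in databases: An information-theoretic approach," *IEEE Trans. Inf. Forensics Secur.*, vol. 8, no. 6, pp. 838–852, 2013.

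[4] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," in *Proc. STOC*, 1994.

[5] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, pp. 149–162, 1973.

[6] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, pp. 100–113, 1975.

[7] W. Tu and L. Lai, "On function computation with privacy and secrecy constraints," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, pp. 6716–6733, 2019.

[8] O. Günlü, "Function computation under privacy, secrecy, distortion, and communication constraints," *Entropy*, vol. 24, no. 1, art. 110, 2022.

[9] R. A. Chou and J. Kliewer, "Function computation without secure links: Information and leakage rates," *IEEE Trans. Inf. Theory*, vol. 71, no. 11, pp. 9004–9018, 2025.

[10] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, pp. 219–221, 1979.

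[11] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *Proc. ISIT*, 2015.

[12] Y. Ishai and E. Kushilevitz, "Private simultaneous messages protocols with applications," in *Proc. ISTCS*, 1997.

[13] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[14] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 733–742, 1993.

[15] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, pp. 3047–3061, 2004.

[16] M. Bavarian, D. Gavinsky, and T. Ito, "On the role of shared randomness in simultaneous communication," in *Proc. ICALP*, 2014.

[17] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin, "Additive randomized encodings and their applications," in *Proc. CRYPTO*, 2023.

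[18] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," IACR ePrint 2025/1442.

[19] N. Bitansky, S. Erabelli, and R. Garg, "Additive randomized encodings from public key encryption," IACR ePrint 2025/104.

[20] J. Kilian, "Founding cryptography on oblivious transfer," in *Proc. STOC*, 1988.

[21] D. Harnik, Y. Ishai, E. Kushilevitz, and J. B. Nielsen, "OT-combiners via secure computation," in *Proc. TCC*, 2008.

[22] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," in *Proc. CRYPTO*, 2006.

[23] A. Sahai and S. Vadhan, "A complete problem for statistical zero knowledge," *J. ACM*, vol. 50, no. 2, pp. 196–249, 2003.

[24] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, pp. 6760–6786, 2014.

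[25] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *J. Number Theory*, vol. 61, no. 2, pp. 248–273, 1996.
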